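# THREE SCALES OF CRITICAL PENALTIES, AND WILKS' THEOREM WITHOUT STRONG CONSISTENCY, IN MISSPECIFIED FAMILIES OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth family with a compact parameter set is fitted to i.i.d. observations whose distribution need not belong to it. We assume a unique interior quasi-true parameter, finite moments of all orders for the derivatives of the log-density, and a maximum of finite type for the expected log-likelihood. The Hessian may be singular. We prove that the critical penalty for strongly consistent subset selection is then, at the level of exponents, either at most $\log\log n$ or one of
$$n^a\quad(0<a<1/2),\qquad(\log n)^r\quad(r>0),\qquad(\log\log n)^s\quad(s>1),$$
with a rational exponent. Every such exponent occurs in linear regression with Cauchy errors, for a true distribution under which the likelihood ratio has the usual $\chi^2_1$ limit. In particular, with four covariates BIC can be weakly consistent and yet overfit infinitely often with probability one. The proofs relate the Newtonian capacity of a semialgebraic set to the volumes of its projections.

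*AMS subject classification:* Primary 62F12; secondary 60F15, 60J45, 14P10.

*Key words and phrases:* BIC, capacity, misspecification, semialgebraic set, strong consistency, Wiener's test.

## 1. INTRODUCTION

Nishii (1987) studied information criteria with a penalty $c_n=o(n)$ per parameter, without assuming that the fitted family contains the true density. Under regularity conditions, $c_n\to\infty$ gives weak consistency and $c_n/\log\log n\to\infty$ gives strong consistency. One of the conditions is that the expected log-likelihood has a nonsingular Hessian. As he noted, the conditions cannot be checked when the true density is unknown. Which penalties are needed when the Hessian is singular? Does the factor $\log\log n$ between weak and strong consistency survive?

Sin and White (1996) extended the regular theory to dependent data and non-nested families. Gassiat and van Handel (2013) proved that $\log\log n$ is still the minimal order in correctly specified non-regular models such as location mixtures. Nguyen and Hirose (2026) recovered Nishii's condition for misspecified factor analysis under a quadratic margin, and noted that this margin can fail. Watanabe (2010) gave a misspecified family with a quartic optimum. There the likelihood ratio has order $n^{1/3}$ in probability, so weak and strong consistency of BIC fail together. To our knowledge, the possible penalties have not been classified, and no smooth example was known in which Wilks' theorem holds but Nishii's condition is insufficient.

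Section 2 classifies the almost sure growth of nested likelihood ratios when the Hessian condition is replaced by a condition of finite type, under stronger smoothness and moment assumptions. It also shows that every growth rate on the list is compatible with a $\chi^2_1$ limit. Section 3 gives the consequences for model selection. Section 4 explains the mechanism and the limits of the results. The proofs are collected in Section 5.

## 2. FAMILIES OF DENSITIES AND LIKELIHOOD RATIOS

Let $x_1,x_2,\dots$ be i.i.d. with density $g$. Let $\{f(x|\theta):\theta\in\Theta\}$ be a family of densities, where $\Theta\subset\mathbb R^p$ is compact and contains $0$. Write
$$\ell(x|\theta)=\log f(x|\theta),\qquad L_n(\theta)=n^{-1}\sum_{i\le n}\ell(x_i|\theta),\qquad e(\theta)=E_g\,\ell(x|\theta).$$

**ASSUMPTION B1.** The function $\ell$ is measurable in $x$ and continuous in $\theta$, and $E_g\sup_\theta|\ell|<\infty$. The maximizer $\theta_g$ of $e$ is unique and interior to $\Theta$.

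**ASSUMPTION B2.** On a ball around $\theta_g$, $\ell(x|\cdot)$ is infinitely differentiable. For each derivative of positive order, the supremum of its absolute value over the ball has finite moments of all orders under $g$.

**ASSUMPTION B3 (finite type).** There are an integer $m\ge2$ and a constant $C$ such that, for small $\theta$,
$$K(\theta):=e(\theta_g)-e(\theta_g+\theta)\ge C^{-1}|\theta|^m.$$

*Remark on B3.* Let $V$ be the covariance matrix of the score at $\theta_g$, and let $W$ be the Hessian of $K$ at $0$. Nishii assumes that both are positive definite, which gives $m=2$. We assume neither. By the Łojasiewicz inequality, B3 follows from B1 whenever $e$ is real analytic near $\theta_g$.

Let $J_f=\{1,\dots,p\}$. The quasi-true model $J_*$ is the set of indices of the nonzero coordinates of $\theta_g$, and we suppose that $J_*\ne J_f$. Let $\hat\theta_J$ maximize $L_n$ among the points of $\Theta$ whose coordinates vanish outside $J$. For any fixed nonempty list of pairs with $J_*\subseteq J'\subsetneq J$, put
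$$\Lambda_n=\max_{(J',J)}\frac{2n\{L_n(\hat\theta_J)-L_n(\hat\theta_{J'})\}}{\#J-\#J'}.\tag{2.1}$$
Let $\lambda_n$ be one of the scales $n$, $\log n$, $\log\log n$. We say that $\Lambda_n$ has *order* $\lambda_n^\gamma$ if
$$\limsup_{n\to\infty}\frac{\log(1+\Lambda_n)}{\log\lambda_n}=\gamma\quad\text{a.s.}\tag{2.2}$$

**THEOREM 1.** *Under B1–B3, exactly one of the following holds.*

(i) *$\Lambda_n$ has order $n^a$, where $a$ is rational and $0<a\le(m-2)/(2m-2)$.*

(ii) *$\Lambda_n$ has order $(\log n)^r$, where $r>0$ is rational.*

(iii) *$\Lambda_n$ has order $(\log\log n)^s$, where $s>1$ is rational.*

(iv) *$\Lambda_n=O((\log\log n)^{1+\epsilon})$ a.s. for every $\epsilon>0$.*

Nishii's theory belongs to case (iv). All four cases appear in a standard family.

**EXAMPLE.** An observation consists of a response $x_0$ and covariates $x\in\mathbb R^p$. Linear regression with Cauchy errors is the family
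$$f(x_0,x|\theta)=\frac{f_0(x)}{\pi\{1+(x_0-\theta^Tx)^2\}},\qquad\Theta=[-2,2]^p.\tag{2.3}$$
Here $f_0$ is the standard normal density, which cancels from all likelihood ratios. This family is analytic and identifiable, and its Fisher information is positive definite. When $\theta_g=(1,\dots,1,0)$, (2.1) is the ordinary likelihood ratio statistic for $\theta_p=0$.

**THEOREM 2.** *Prescribe case (iv), or any of the orders $n^a$, $(\log n)^r$, $(\log\log n)^s$ with rational $0<a<1/2$, $r>0$, $s>1$. There are a dimension $p$ and a finite mixture $g$ of nondegenerate normal densities such that, for the family (2.3):*

(i) *B1–B3 hold, $\theta_g=(1,\dots,1,0)$, and $V$ is positive definite;*

(ii) *$\Lambda_n$ converges in law to $\chi_1^2$;*

(iii) *$\Lambda_n$ has the prescribed almost sure behavior.*

*For all the orders $n^a$ one can take $p=4$.*

These pairs of a density and a family satisfy all of Nishii's assumptions A1–A5 except the nonsingularity of $W$.

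## 3. MODEL SELECTION

For a nonrandom sequence with $0<c_n=o(n)$, let
$$IC(J)=-2nL_n(\hat\theta_J)+c_n\#J.$$
BIC has $c_n=\log n$ (Schwarz (1978)), and the criterion of Hannan and Quinn (1979) has $c_n$ proportional to $\log\log n$. We treat both estimators of Nishii (1987). The first is a minimizer $\hat J_n$ of $IC$. The second is
$$\tilde J_n=\{j:IC(J_f\setminus\{j\})\ge IC(J_f)\}.$$
An estimator *overfits* if it strictly contains $J_*$. To $\hat J_n$ we attach the statistic (2.1) formed from all pairs $(J_*,J)$. To $\tilde J_n$ we attach the one formed from the pairs $(J_f\setminus\{j\},J_f)$ with $j\notin J_*$.

**THEOREM 3.** *Assume B1–B3 and take either estimator. Let $\lambda_n^\gamma$ be the order of its statistic in cases (i)–(iii) of Theorem 1. In case (iv), let $\lambda_n=\log\log n$ and $\gamma=1$.*

(i) *If $\liminf\log c_n/\log\lambda_n>\gamma$, the estimator is strongly consistent for $J_*$. In particular, $c_n=n^{1/2}$ always suffices.*

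(ii) *In cases (i)–(iii) of Theorem 1, if $\limsup\log c_n/\log\lambda_n<\gamma$, the estimator overfits infinitely often with probability one.*

The exponent $1/2$ cannot be lowered, even in one fixed family and among distributions for which Wilks' theorem holds.

**THEOREM 4.** *Consider (2.3) with $p=4$. For every $\epsilon>0$ there is a density $g$ satisfying (i) and (ii) of Theorem 2 for which both estimators behave as follows. They are weakly consistent whenever $c_n\to\infty$ and $c_n=o(n)$. They overfit infinitely often with probability one whenever $c_n=O(n^{1/2-\epsilon})$.*

## 4. DISCUSSION

When $W$ is singular, each of the two maxima in (2.1) may exceed the log-likelihood at $\theta_g$ by a power of $n$. A law of the iterated logarithm for either maximum then does not determine the size of their difference. In our examples the large terms cancel unless the normalized score is close to a certain subspace. This has vanishing probability at a given sample size, which explains the $\chi^2_1$ limit.

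Strong consistency depends on whether the score keeps returning to the exceptional set. It is therefore a question of recurrence. In the construction for Theorem 4, the same formula gives order $n^a$ when the subspace has codimension one or two, and case (iv) when it has codimension three or more. The other two scales arise when the set on which $\Lambda_n>c$ shrinks as $c$ grows. In the $k$th geometric block of sample sizes, this set is visited with probability about $c^{-\alpha}$ in codimension one and about $c^{-\beta}/k$ in codimension two. Summing over $k$ produces the powers of $\log n$ and of $\log\log n$.

The results concern exponents. They do not decide consistency at the critical exponent itself, for example for BIC when $r=1$. They do not cover data-dependent penalties or several quasi-true parameters. The densities in Theorem 2 are specially constructed, with $W$ of rank one. They limit what can be guaranteed for an unspecified distribution, and are not meant to be typical.

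Several of the tools have precedents. Drton (2009) used semialgebraic geometry for limit laws of likelihood ratios. Kaiser (2008) studied the related potential theoretic problem of regular boundary points of subanalytic domains. Lemma 2 below is a variant of Wiener's test, and the covering in Lemma 4(c) follows the idea of the boxing inequality of Gustin (1960).

## 5. APPENDIX

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. In local computations, $\theta$ denotes the displacement from $\theta_g$.

### Reduction to Brownian motion

Let $\mathcal P$ be the space of polynomials in $\theta$ of degree at most $3m$ with no constant term. Its dimension $D$ is at least $6$. Let $P\in\mathcal P$ be the Taylor polynomial of $K$, and fix $\delta_0>0$ so that $P\gtrsim|\theta|^m$ for $|\theta|\le\delta_0$. For $z\in\mathcal P$ and $J\supseteq J_*$, define
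$$\Phi_J(z)=\max\{z(\theta)-P(\theta):|\theta|\le\delta_0,\ \theta_j=0\text{ for }j\notin J\}.$$
Let $T_i\in\mathcal P$ be the Taylor polynomial of $\ell(x_i|\theta_g+\theta)-\ell(x_i|\theta_g)$. Then $ET_i=-P$. Choose a linear map $\Gamma:\mathbb R^D\to\mathcal P$ that sends a standard normal vector to a vector with the covariance of $T_i$. Put
$$\Delta(y)=\max_{(J',J)}\frac{2\{\Phi_J(\Gamma y)-\Phi_{J'}(\Gamma y)\}}{\#J-\#J'}.$$

**LEMMA 1.** *The function $\Delta$ is nonnegative, Lipschitz and semialgebraic, and $\Delta(y)\lesssim|y|^{m/(m-1)}$. On a suitable probability space there is a standard Brownian motion $Z$ in $\mathbb R^D$ such that $X(\tau)=\Delta(Z_\tau)/\tau$ satisfies*
$$\sup_{n\le1/\tau\le n+1}|X(\tau)-\Lambda_n|\to0\quad\text{a.s.}$$

*Proof.* The function $\Phi_J$ is semialgebraic by the Tarski–Seidenberg theorem. It is Lipschitz because it is a maximum of affine functions with bounded slopes. Any maximizer satisfies $|\theta|^m\lesssim\|z\||\theta|$, and so $|\theta|\lesssim\|z\|^{1/(m-1)}$. This gives the bound on $\Delta$, and also
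$$|\Phi_J(z)-\Phi_J(z')|\lesssim\|z-z'\|(\|z\|+\|z'\|)^{1/(m-1)}.\tag{5.1}$$

Let $S_n=\sum_{i\le n}(T_i+P)$, so that $S_n/n=O(n^{-1/3})$ a.s. By B2 and the strong law of large numbers,
$$L_n(\theta_g+\theta)-L_n(\theta_g)=S_n(\theta)/n-P(\theta)+O(|\theta|^{3m+1}),$$
uniformly for small $\theta$ and large $n$. By B1 and the uniform strong law, $\hat\theta_J\to\theta_g$ a.s. The argument above then gives $|\hat\theta_J-\theta_g|=O(n^{-1/(3m-3)})$, and the same bound holds for the maximizer in $\Phi_J(S_n/n)$. At both points the remainder is $o(1/n)$. Hence
$$n\{L_n(\hat\theta_J)-L_n(\theta_g)\}=n\Phi_J(S_n/n)+o(1)\quad\text{a.s.}$$

Partial sums of centered i.i.d. vectors with a finite moment of order $q\ge4$ can be coupled with a Brownian motion of the same covariance, with error $O(n^{1/q})$ a.s. (Einmahl (1989)). Thus $S_n=\Gamma B_n+O(n^{1/(3m)})$ for a standard Brownian motion $B$. Also $B_t/t-B_n/n=O(n^{-1}\log n)$, uniformly for $n\le t\le n+1$. By (5.1), each of these replacements changes $n\Phi_J$ by $o(1)$. Finally, $Z_\tau=\tau B_{1/\tau}$ is a standard Brownian motion. ∎

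### A capacity test

We use the following facts about the Newtonian capacity of a compact set $A\subset\mathbb R^D$; see Port and Stone (1978). The equilibrium measure $\mu_A$ has mass $\operatorname{cap}A$. If $p_\tau$ is the Brownian transition density, then
$$\Pr\nolimits_x(Z\text{ visits }A\text{, and its last visit is in }(0,T])=\int_0^T\!\!\int p_\tau(x,y)\,\mu_A(dy)\,d\tau.\tag{5.2}$$
In particular, the hitting probability is a constant multiple of $\int|x-y|^{2-D}\mu_A(dy)$. Capacity is subadditive and homogeneous of degree $D-2$. Up to constants, it is the reciprocal of the least energy $\iint|x-y|^{2-D}d\mu\,d\mu$ of a probability measure on $A$. It is at most a constant times $\int|\nabla u|^2$ for any compactly supported Lipschitz function $u$ with $u\ge1$ on $A$.

Define
$$\Omega=\{1/2\le|y|\le1\},\qquad A(\rho,c)=\{y\in\Omega:\Delta(\rho y)\ge c\rho^2\}.$$

**LEMMA 2.** *Let $\gamma>0$, and let $b_k$ be $4^{\gamma k}$, $k^\gamma$ or $(\log k)^\gamma$, according as $\lambda_n$ is $n$, $\log n$ or $\log\log n$.*

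(a) *Suppose that, for large $k$, the sets $A_k\subset\{1/4\le|y|\le2\}$ are compact and $\Delta(2^{-k}y)\ge b_k4^{-k}$ on $A_k$. If $\sum\operatorname{cap}A_k=\infty$, the limit superior in (2.2) is at least $\gamma$ a.s.*

(b) *Suppose that $b_k/\log k\to\infty$, and that there are constants $c_0,N>0$ and a summable sequence $\pi_k$ such that, for large $k$,*
$$\operatorname{cap}A(2^{-k},c)\le\pi_k(b_k/c)^N\qquad(c_0\le c\le b_k).$$
*Then the limit superior in (2.2) is at most $\gamma$ a.s.*

*Proof.* The law of the iterated logarithm and the rate of escape of Dvoretzky and Erdős (1951) give $\log|Z_\tau|/\log\tau\to1/2$ a.s. as $\tau\to0$. Thus $|Z_\tau|\asymp2^{-k}$ implies $k\sim\log(1/\tau)/\log4$. By Lemma 1, it suffices to compare $X(\tau)$ with $b_k$ at such times.

(a) Let $E_k$ be the event that $Z$ visits $2^{-k}A_k$ by time $4^{-k}$. At that visit $X\ge b_k$. Scaling and (5.2) give $\Pr(E_k)\asymp\operatorname{cap}A_k$.

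If $l\ge k+4$, the sets $2^{-k}A_k$ and $2^{-l}A_l$ are at distance at least $2^{-k-3}$. Apply the strong Markov property at the first visit to their union. The probability that both are ever visited is then $\lesssim\operatorname{cap}A_k\operatorname{cap}A_l$. Hence $\Pr(E_k\cap E_l)\lesssim\Pr(E_k)\Pr(E_l)$. By the Borel–Cantelli lemma of Kochen and Stone (1964), infinitely many $E_k$ occur with positive probability. By Blumenthal's zero-one law, this probability is one.

(b) Put $Z'_\sigma=2^kZ_{4^{-k}\sigma}$. If $Z'_\sigma\in\Omega$ and $X(4^{-k}\sigma)\ge b_k$, then $Z'_\sigma\in A(2^{-k},\sigma b_k)$. The probability that this happens for some $\sigma\ge1$ is $\lesssim\pi_k$.

For it to happen with $2^{-j}\le\sigma<2^{1-j}$, the path must reach radius $1/4$ by time $2^{1-j}$ and later visit $A(2^{-k},2^{-j}b_k)$. If $2^{-j}b_k\ge c_0$, this has probability $\lesssim\exp(-2^j/C)2^{jN}\pi_k$. All the remaining $j$ require the path to reach radius $1/4$ by time $2c_0/b_k$. The total probability is therefore $\lesssim\pi_k+\exp(-b_k/C)$, which is summable in $k$. ∎

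### Semialgebraic sets

A *family* means the fibers of one semialgebraic set, all contained in the ball of radius $3$. Constants may depend on the family but not on the fiber. We use cell decomposition and the uniform bound on the number of connected components in a family (Bochnak, Coste and Roy (1998)).

Let $A^\delta=\{y:\operatorname{dist}(y,A)\le\delta\}$, and let $\pi_I$ be the projection onto the coordinates in $I$. Define the *shadows*
$$\operatorname{sh}_k(A)=\max_{\#I=k}\operatorname{vol}_k(\pi_IA),\qquad\operatorname{sh}=\operatorname{sh}_{D-2}.$$
Let $\operatorname{rad}(A)$ be the supremum of the radii of balls contained in some $\pi_IA$ with $\#I=D-2$. Empty suprema are zero. In a family, $\operatorname{rad}$ is a semialgebraic function of the parameters.

Two published results are needed.

**(S1)** For sets $H\subset\mathbb R^q$ of dimension at most $k<q$ in a family, and $\delta\le1$,
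$$\operatorname{vol}_q(H^\delta)\lesssim\delta^{q-k}\{\mathcal H^k(H)+\delta\},$$
where $\mathcal H^k$ is Hausdorff measure. This is the bound for tubes in terms of Vitushkin variations (Yomdin and Comte (2004), Chapters 3 and 5).

**(S2)** In a family indexed by one real parameter $c$, the volume is either zero for large $c$ or asymptotic to $Cc^{-\alpha}(\log c)^j$, where $C>0$, $\alpha$ is rational and $j\ge0$ is an integer (Comte, Lion and Rolin (2000)). Shadows therefore have the same property.

In (S1), the area formula and the bound on finite fibers give $\mathcal H^k(H)\lesssim\operatorname{sh}_k(H)\lesssim1$. Applying (S1) to the boundary of $\pi_IA$, we obtain
$$\operatorname{sh}_k(A^\delta)\le\operatorname{sh}_k(A)+C\delta\quad(k=D-2,D-1),\qquad\operatorname{rad}(A)^{D-2}\lesssim\operatorname{sh}(A)\lesssim\operatorname{rad}(A).\tag{5.3}$$

The next lemma is a standard estimate of Łojasiewicz type.

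**LEMMA 3.** (a) *Let $\varphi\ge0$ be semialgebraic on $(0,1)^2$. On some region $0<\eta<\eta_0$, $0<\rho<\eta^N$, either $\varphi=0$ or $\varphi\asymp\rho^{q_1}\eta^{q_2}$ with rational $q_1,q_2$.*

(b) *A family $E(\rho,c)$ has a Hausdorff limit $E_c$, possibly empty, as $\rho\to0$. The compact sets $E_c$ form a family. There are $c_0,\kappa>0$ such that the Hausdorff distance between $E(\rho,c)$ and $E_c$ is at most $\rho^\kappa$ for $c_0\le c\le\rho^{-\kappa}$.*

*Proof.* (a) By cell decomposition, on such a region $\varphi$ is continuous, and either zero or positive. Suppose it is positive. It satisfies a nontrivial polynomial equation $\sum_ip_i(\rho,\eta)\varphi^i=0$. For large $N$ and small $\eta_0$, each nonzero $|p_i|$ is comparable to a monomial. At each point the two largest terms of the equation are comparable in size. So $\varphi$ is within a constant factor of one of finitely many monomials with rational exponents. By increasing $N$ and decreasing $\eta_0$, we make any two of these monomials differ by an arbitrarily large factor throughout the region. By connectedness, one monomial serves everywhere.

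(b) The function $\min\{1,\operatorname{dist}(y,E(\rho,c))\}$ is bounded and semialgebraic in $\rho$, and $1$-Lipschitz in $y$. It therefore converges locally uniformly in $y$. The zero set $E_c$ of the limit is the Hausdorff limit, and it is semialgebraic jointly in $(y,c)$. Apply (a) to the Hausdorff distance truncated at $1$, with $\eta=1/c$. This distance tends to zero with $\rho$, so either it vanishes or $q_1>0$. A small $\kappa$ and a large $c_0$ now give the assertion. ∎

**LEMMA 4.** *For sets $A\subset\mathbb R^D$ in a family and $0<\delta<1/2$:*

(a) $\operatorname{cap}A^\delta\gtrsim\operatorname{sh}(A)/\log(1/\delta)$;

(b) $\operatorname{cap}A\gtrsim\operatorname{sh}_{D-1}(A)$ *if $A$ is compact;*

(c) $\operatorname{cap}A^\delta\lesssim\operatorname{sh}(A)+\delta$;

(d) $\operatorname{cap}A^\delta\lesssim\{\operatorname{sh}(A)+\delta^{1/2}\}/\log(1/\delta)$ *if $\dim A\le D-2$.*

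*Proof.* (a) Take the uniform distribution on a largest projection $\pi_IA$, and lift it to $A$ by a semialgebraic section. Add an independent uniform point of the disc of radius $\delta$ in the two remaining coordinates. The resulting law $\mu$ on $A^\delta$ satisfies
$$\mu(B(x,r))\lesssim r^{D-2}\min(1,r/\delta)^2/\operatorname{sh}(A).$$
Integrating against $r^{1-D}dr$ shows that its energy is $\lesssim\log(1/\delta)/\operatorname{sh}(A)$.

(b) Lift the uniform distribution from a largest projection of dimension $D-1$. Then $\mu(B(x,r))\lesssim r^{D-1}/\operatorname{sh}_{D-1}(A)$, and the energy is $\lesssim1/\operatorname{sh}_{D-1}(A)$.

(c) Put $E=A^\delta$ and $d=D-2$. Let $U(x,r)$ be the closed cube with center $x$ and side $2r$, and let $\eta>0$ be a small constant depending on $D$. For $x\in E$, consider the inequality
$$\operatorname{sh}(E\cap U(x,r))\ge\eta r^d.$$
It holds for small $r$, since $E\cap U(x,r)$ then contains a ball of radius $r/2$. It fails for large $r$. Let $r=r_x$ be the largest integer power of $2$ for which it holds, and let $I=I_x$ attain the shadow.

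The inequality of Loomis and Whitney (1949) states that $\operatorname{sh}_{d+1}\le\operatorname{sh}_d^{1+1/d}$. By the maximality of $r$,
$$\operatorname{sh}_{d+1}(E\cap U(x,2r))\le\eta^{1+1/d}(2r)^{d+1}.$$
Let $Y_x$ consist of those $y\in\pi_I(E\cap U(x,r))$ for which the planar set $E\cap U(x,2r)\cap\pi_I^{-1}(y)$ has both coordinate projections of measure less than $r$. By Fubini's theorem, for small $\eta$,
$$\operatorname{vol}_dY_x\ge\eta r^d-2r^{-1}\eta^{1+1/d}(2r)^{d+1}\ge\eta r^d/2.$$
For $y\in Y_x$, no path in the slice $E\cap\pi_I^{-1}(y)$ joins $U(x,r)$ to the boundary of $U(x,2r)$. Semialgebraic components are path connected, so the slice has a whole component inside $U(x,2r)$.

By compactness and Vitali's lemma, there are finitely many disjoint cubes $U(x_i,2r_{x_i})$ whose triples cover $E$. Every slice of $E$ has a bounded number of components. Hence, for each $I$, the sets $Y_{x_i}$ with $I_{x_i}=I$ have bounded overlap. Therefore
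$$\operatorname{cap}E\lesssim\sum_i r_{x_i}^d\lesssim\sum_i\operatorname{vol}_dY_{x_i}\lesssim\operatorname{sh}(E),$$
and (5.3) applies.

(d) Let $u(y)$ be $\log\{\delta^{1/2}/\operatorname{dist}(y,A)\}/\log\delta^{-1/2}$, truncated to $[0,1]$. Then $u=1$ on $A^\delta$. Summing over dyadic $r\in[\delta,2\delta^{1/2}]$ and using (S1), we find
$$\int|\nabla u|^2\lesssim\frac{\sum_r r^{-2}\operatorname{vol}_D(A^r)}{\log^2(1/\delta)}\lesssim\frac{\operatorname{sh}(A)+\delta^{1/2}}{\log(1/\delta)}.\qquad∎$$

### Proof of Theorem 1

Let $F_c$ be the Hausdorff limit of $A(\rho,c)$ as $\rho\to0$. Let $G_c$ be the set of points of $F_c$ at which its local dimension is at least $D-1$. Both families decrease in $c$, and $\dim(F_c\setminus G_c)\le D-2$.

By Lemma 3(b), $A(\rho,c)$ lies within distance $\rho^\kappa$ of $G_c\cup(F_c\setminus G_c)$ when $c_0\le c\le\rho^{-\kappa}$. In this range, Lemma 4(c),(d) give
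$$\operatorname{cap}A(\rho,c)\lesssim\operatorname{sh}(G_c)+\frac{\operatorname{sh}(F_c)}{\log(1/\rho)}+\rho^{\kappa/2}.\tag{5.4}$$

If $c$ exceeds the Lipschitz constant of $\Delta$, then $\Delta(\rho y)\ge c\rho^2$ on the $\rho$-neighborhood of $A(\rho,2c)$. So in Lemma 2(a) we may take $A_k$ to be the $2^{-k}$-neighborhood of $A(2^{-k},2b_k)$. By Lemma 4(a),
$$\operatorname{cap}A_k\gtrsim k^{-1}\operatorname{sh}(A(2^{-k},2b_k)).\tag{5.5}$$

**Case 1: $\operatorname{sh}(F_c)$ does not tend to zero.** Define the semialgebraic function
$$\varphi(\rho,\eta)=\sup\{c\ge0:\operatorname{rad}(A(\rho,c))>\eta\}.\tag{5.6}$$
The shadows of $F_c$ are bounded below. By (5.3), $\varphi(\rho,\eta)\to\infty$ as $\rho\to0$ for every small $\eta$. Lemma 3(a) gives $\varphi\asymp\rho^{-2a}\eta^q$ with rational $a>0$. The bound $\Delta(y)\lesssim|y|^{m/(m-1)}$ implies $a\le(m-2)/(2m-2)$.

For $b_k=4^{\gamma k}$ with $0<\gamma<a$, a fixed small $\eta$ in (5.6) shows that the right side of (5.5) is $\gtrsim1/k$. So Lemma 2(a) applies.

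Conversely, let $\epsilon>0$. For sufficiently small $\nu\in(0,\epsilon)$ we have $\varphi(\rho,\rho^\nu)<\rho^{-2a-2\epsilon}$ for small $\rho$. By (5.3) and Lemma 4(c), $\operatorname{cap}A(2^{-k},c)\lesssim2^{-\nu k}$ for $c\ge4^{(a+\epsilon)k}$. For smaller $c$ the capacity is bounded. With $b_k=4^{(a+2\epsilon)k}$, it is therefore $\lesssim2^{-\nu k}b_k/c$ for all $0<c\le b_k$, and Lemma 2(b) applies. **The order is $n^a$.**

In the remaining cases $\operatorname{sh}(F_c)\to0$. By (S2), either $\operatorname{sh}(F_c)=c^{-\beta+o(1)}$ with rational $\beta>0$, or this shadow vanishes for large $c$. In the latter event put $\beta=\infty$.

**Case 2: $\operatorname{sh}(F_c)\to0$ and $G_c$ is never empty.** Then $\operatorname{sh}(G_c)>0$, so $\operatorname{sh}(G_c)=c^{-\alpha+o(1)}$ with rational $\alpha\ge\beta>0$. Let $b_k=k^\gamma$.

If $\gamma>1/\alpha$, choose $\alpha'\in(1/\gamma,\alpha)$ and $\beta'\in(0,\beta)$. By (5.4), Lemma 2(b) applies with
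$$\pi_k\asymp k^{-\gamma\alpha'}+k^{-1-\gamma\beta'}+2^{-\kappa k/2}.$$

For the lower bound we must avoid the factor $1/k$ in (5.5). Let $E(\sigma,c)$ be the set of $x\in F_c$ such that, for some $I$ with $\#I=D-1$,
$$\pi_I(F_c\cap B(x,\sigma))\supseteq B(\pi_Ix,\sigma/(2D)),$$
where balls are closed. Near any of its points, a $C^1$ hypersurface is a graph of slope at most $\sqrt D$ over a coordinate hyperplane. So every point on a $C^1$ hypersurface contained in $F_c$ belongs to $E(\sigma,c)$ for small $\sigma$. Such points are dense in $G_c$. Hence the Hausdorff limit of $E(\sigma,c)$ contains $G_c$. By Lemma 3(b) and (5.3), we can fix $N$ so large that, for $\sigma=c^{-N}$ and large $c$,
$$\operatorname{sh}(E(\sigma,c))\ge\tfrac12\operatorname{sh}(G_c).$$

Now take $c=k^\gamma$, $\rho=2^{-k}$ and $x\in E(\sigma,c)$. For large $k$, the $\rho^\kappa$-neighborhood of $A(\rho,c)\cap B(x,2\sigma)$ contains $F_c\cap B(x,\sigma)$. Since $\rho^\kappa=o(\sigma^{D-1})$, (5.3) gives
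$$\operatorname{sh}_{D-1}(A(\rho,c)\cap B(x,2\sigma))\gtrsim\sigma^{D-1}.$$
By Lemma 4(b) and scaling, this intersection has capacity $\gtrsim\sigma^{D-2}$. Thus Brownian motion started anywhere in $E(\sigma,c)^\sigma$ hits $A(\rho,c)$ with probability bounded below. For both of these sets, the hitting probability from $0$ is comparable to the capacity. The strong Markov property and Lemma 4(a) yield
$$\operatorname{cap}A(2^{-k},k^\gamma)\gtrsim\operatorname{cap}E(\sigma,c)^\sigma\gtrsim\frac{\operatorname{sh}(G_c)}{\log c}=k^{-\gamma\alpha+o(1)}.$$
For $\gamma<1/\alpha$ the sum diverges, and Lemma 2(a) applies. **The order is $(\log n)^{1/\alpha}$.**

**Case 3: $\operatorname{sh}(F_c)\to0$ and $G_c$ is empty for large $c$.** Let $b_k=(\log k)^\gamma$. If $\gamma>\max(1,1/\beta)$, choose $\beta'\in(1/\gamma,\beta)$. By (5.4), Lemma 2(b) applies with
$$\pi_k\asymp k^{-1}(\log k)^{-\gamma\beta'}+2^{-\kappa k/2}.$$
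If $0<\gamma<1/\beta$, then (5.5), (5.3) and Lemma 3(b) give $\operatorname{cap}A_k\ge k^{-1}(\log k)^{-\gamma\beta+o(1)}$, whose sum diverges. **The order is $(\log\log n)^{1/\beta}$ when $\beta<1$, and (iv) holds when $\beta\ge1$.**

The four alternatives are mutually exclusive by their definitions. ∎

### Proof of Theorem 2

Write $\theta=(\xi,t)$, where $t$ is the last coordinate. Let $\psi(\varepsilon)=\log(1+\varepsilon^2)$. If $\varepsilon=x_0-\theta_g^Tx$ is the residual in (2.3), then
$$K(\theta)=E\{\psi(\varepsilon-\theta^Tx)-\psi(\varepsilon)\},\qquad V=E\{\psi'(\varepsilon)^2xx^T\}.$$
We use these formulas to define $K$ and $V$ for any law of $(x,\varepsilon)$, and put $\omega=V_{pp}$.

**LEMMA 5.** *For every $P_0\in\mathcal P$ there is a finite mixture of nondegenerate normal laws for $(x,\varepsilon)$ under which the Taylor polynomial of $K$ of degree $3m$ is $P_0+\omega t^2/2$.*

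*Proof.* Define the polynomial
$$T_{x,\varepsilon}(\theta)=\sum_{k=1}^{3m}\psi^{(k)}(\varepsilon)\frac{(-\theta^Tx)^k}{k!}-\frac12\psi'(\varepsilon)^2x_p^2t^2.$$
Let $\mathcal C$ be the set of its expectations under such mixtures. This set is convex, and its closure contains every $T_{x,\varepsilon}$. We must show that $\mathcal C=\mathcal P$.

Suppose that $0$ is not interior to $\mathcal C$. Then a nonzero linear functional $\lambda$ satisfies
$$\lambda(T_{x,\varepsilon})=\sum_kq_k(x)\psi^{(k)}(\varepsilon)-\tfrac12\lambda(t^2)x_p^2\psi'(\varepsilon)^2\ge0\tag{5.7}$$
for all $(x,\varepsilon)$, where $q_k(x)=\lambda((-\theta^Tx)^k)/k!$. As $\varepsilon\to\pm\infty$, $\psi^{(k)}(\varepsilon)$ is asymptotic to a nonzero multiple of $\varepsilon^{-k}$. The first term would dominate and change sign, so $q_1=0$.

Integrating (5.7) over $\varepsilon$ now gives $\lambda(t^2)\le0$. At $\varepsilon=0$ and $x=(0,\dots,0,\delta)$, (5.7) reads $\delta^2\lambda(t^2)+O(\delta^3)\ge0$. Hence $\lambda(t^2)=0$. The nonnegative function (5.7) then has integral zero, so it vanishes. The distinct rates of decay force every $q_k$ to vanish. Powers of linear forms span $\mathcal P$, so $\lambda=0$, a contradiction.

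Consequently $P_0(\theta/L)\in\mathcal C$ for large $L$. Multiplying the covariates by $L$ gives $P_0\in\mathcal C$. ∎

**The common construction.** We shall choose polynomials $Q(\xi)$ and $h(\xi)$ that vanish to order at least two, with $Q\gtrsim|\xi|^m$ and $h^2=o(Q)$ near $0$. Lemma 5 provides a law for which
$$P(\xi,t)=Q(\xi)+\omega t^2/2-t\,h(\xi).$$
This law has a positive density, so $V$ is positive definite. Near $0$ we have $P\ge Q/2+\omega t^2/4$, and hence $K\gtrsim|\theta|^m$.

Choose $\delta>0$ so that $K>0$ on $[-3\delta,3\delta]^p\setminus\{0\}$. Set $\Theta=[-2\delta,2\delta]^p$, $\theta_g=(\delta,\dots,\delta,0)$ and $x_0=\theta_g^Tx+\varepsilon$. The derivatives of $\psi$ are bounded and normal laws have all moments, so B1–B3 hold. Replacing $x$ by $\delta x$ and $\theta$ by $\theta/\delta$ leaves $\Lambda_n$ unchanged and gives the normalization of the theorem. We compute before this rescaling.

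Let $\Psi=\rho\,\Gamma y-P$, where $\rho\to0$ and $y$ stays in a bounded set. Write the linear part of $\Gamma y$ as $z_\xi(y)^T\xi+z_t(y)t$. For standard normal $y$, the vector $(z_\xi,z_t)$ has law $N(0,V)$. In particular, $y\mapsto(z_\xi,z_t)$ is onto.

Let $(\xi_0,0)$ and $(\xi_1,t_1)$ maximize $\Psi$ on $|\theta|\le\delta_0$ with and without the constraint $t=0$. Both are $O(\rho^{1/(m-1)})$, and $\Delta(\rho y)$ is twice the difference of the maxima. We have
$$\partial_t^2\Psi=-\omega+O(\rho),\qquad\partial_t\Psi(\xi,0)=\rho z_t+h(\xi)+O(\rho|\xi|).$$
Maximize over $t$ at $\xi_0$ for a lower bound, and compare $(\xi_1,t_1)$ with $(\xi_1,0)$ for an upper bound. This gives
$$\frac{\{\rho z_t+h(\xi_0)+o(\rho)\}^2}{\omega+o(1)}\le\Delta(\rho y)\le\frac{\{\rho z_t+h(\xi_1)+o(\rho)\}^2}{\omega+o(1)},\qquad|t_1|\lesssim\rho+|h(\xi_1)|.\tag{5.8}$$

Below, $\xi=(u,v,w)$ with $u\in\mathbb R^i$, and $z_\xi=(z_u,z_v,z_w)$. For each choice of $(Q,h)$ we verify that, at both maximizers,
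$$h(\xi)=o(\rho)\quad\text{uniformly when }|z_u|\text{ is bounded away from }0.\tag{5.9}$$
By (5.8), it follows that $F_c\subset\{z_u=0\}$ for large $c$. It also follows that $\Delta(\rho y)/\rho^2\to z_t(y)^2/\omega$ for almost every $y$. Since $\sqrt nZ_{1/n}$ is standard normal and $\omega=V_{pp}$, Lemma 1 then gives the $\chi_1^2$ limit.

**Powers of $n$.** Given $a$, choose integers $N\ge7$ and $b$ with
$$2b=(1-a)(N-1),\qquad4b>N.$$
This is possible because $a<1/2$ is rational. Let $v,w$ be scalars and $\varsigma=(v^2+w^2)^{1/2}$. Put
$$Q=|u|^{2N-2}+|u|^2\varsigma^2+(w^2-v^3)^2+v^N,\qquad h=\varsigma^{2b}.$$
Near $0$ we have $(w^2-v^3)^2+v^N\gtrsim\varsigma^N$. Indeed, if $v\ge|w|$ the last term suffices, and otherwise $(w^2-v^3)^2\gtrsim\varsigma^6$. So the requirements hold with $m=2N-2$.

Compare either maximizer $(u,v,w,t)$ with $(u,0,0,t)$. Using the bound on $t$ in (5.8), we get
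$$|u|^2\varsigma^2+\varsigma^N\lesssim\rho\varsigma+|t|h\lesssim\rho\varsigma+\varsigma^{4b}.$$
The last term can be absorbed on the left. Therefore
$$|u|^2\varsigma\lesssim\rho,\qquad\varsigma\lesssim\rho^{1/(N-1)},\qquad h\lesssim\rho^{1-a}.\tag{5.10}$$

Suppose $|z_u|$ is bounded below. Varying $u$ alone shows that both maxima are $\gtrsim\rho^{1+1/(2N-3)}$. Since $\Psi\lesssim\rho|\theta|$ and $\varsigma+|t|\lesssim\rho^{1/(N-1)}$, we must have $|u|\gtrsim\rho^{1/(2N-3)}$. Then (5.10) gives $h\le\varsigma^2\lesssim\rho^{2-4/(2N-3)}$, which proves (5.9).

Next suppose that $z_u=0$ and that $z_v$ exceeds a fixed small positive constant. Evaluate $\Psi$ at $u=0$, $t=0$, $w=v^{3/2}$, with $v$ a small positive multiple of $\rho^{1/(N-1)}$. This shows that $\Psi(\xi_0,0)\gtrsim\rho^{N/(N-1)}$. On the other hand,
$$\Psi(\xi_0,0)\le C\rho\varsigma+C\rho|u|^2-|u|^{2N-2}\le C\rho\varsigma+O(\rho^{(N-1)/(N-2)}).$$
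The last term is $o(\rho^{N/(N-1)})$. Hence $\varsigma\gtrsim\rho^{1/(N-1)}$ and $h(\xi_0)\gtrsim\rho^{1-a}$.

By (5.8) and (5.10), $\Delta(\rho y)\lesssim\rho^{2-2a}$ on $\Omega$, and the reverse bound holds on a fixed nonempty open piece of $\Omega\cap\{z_u=0\}$. For $i=1$ or $2$, this piece has positive shadow. We are then in Case 1, and (5.6) satisfies $\varphi(\rho,\eta)\asymp\rho^{-2a}$ for each small fixed $\eta$. So the order is $n^a$, and $i=1$ gives $p=4$. For $i\ge3$ we have $\dim F_c\le D-3$ for large $c$, and Case 3 gives (iv).

**Powers of $\log n$ and $\log\log n$.** Let $v\in\mathbb R^j$, $w\in\mathbb R$, and let $l\ge3$ be odd. Put
$$R=|u|^6+|v|^4+w^2,\qquad Q=R^l,\qquad h=|v|^{l-1}w^l.$$
The requirements hold with $m=6l$. We have
$$|\nabla_uQ|=6lR^{l-1}|u|^5,\qquad|\nabla_vQ|=4lR^{l-1}|v|^3,\qquad|\partial_wQ|=2lR^{l-1}|w|,\tag{5.11}$$
and so, for $R>0$,
$$|h|=C_l\,|\nabla_vQ|^{(l-1)/3}\,|\partial_wQ|^l\,R^{-(l-1)(4l-1)/3}.\tag{5.12}$$

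At either maximizer, $\nabla Q=\rho z_\xi+t\nabla h+O(\rho|\theta|)$. Also $|h|+|\nabla h|\lesssim|\xi|$ and
$$|h||\nabla h|\lesssim|\xi||w|^{2l-1}\lesssim|\xi||\nabla Q|.$$
With the bound on $t$ in (5.8), these give first $|\nabla Q|\lesssim\rho$ and then
$$\nabla Q=\rho z_\xi+O(\rho|\xi|+\rho^2).\tag{5.13}$$

If $|z_u|$ is bounded below, (5.11) and (5.13) give $R\gtrsim\rho^{6/(6l-1)}$. Then (5.12) gives $|h|\lesssim\rho^{(20l-5)/(18l-3)}=o(\rho)$, which proves (5.9).

If $y$ tends to a point with $z_v\ne0$, then $|\nabla_vQ|\sim\rho|z_v|$ and $R\gtrsim(\rho|z_v|)^{4/(4l-1)}$. By (5.12),
$$\limsup|h|/\rho\le C|z_v|^{1-l},\tag{5.14}$$
where $C$ does not depend on the limit point in $\Omega$.

Finally, fix $y$ with $z_u=0$, $z_v\ne0$ and $z_w\ne0$. The last lower bound on $R$ says that $\rho=O(R^{l-1/4})$. Since $|\xi|\lesssim R^{1/6}$, (5.11) and (5.13) yield
$$|w|=O(R^{3/4}),\qquad|u|^5=O(R^{3/4+1/6}).$$
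Thus $w^2+|u|^6=O(R^{11/10})$, and $R\sim|v|^4$. It follows that $4lR^{l-1/4}\sim\rho|z_v|$, and (5.12) gives
$$|h|/\rho\to C_l'\,|z_w|^l|z_v|^{1-l},\qquad C_l'>0.\tag{5.15}$$

Rotate $\mathbb R^D$ so that $\{z_u=0\}$ and $\{z_u=0,\ z_v=0\}$ are given by the vanishing of the first $i$ and the first $i+j$ coordinates. Choose a point of the latter subspace, interior to $\Omega$, at which $z_w\ne0$. Use (5.15) near this point, and (5.9) and (5.14) throughout $\Omega$. By (5.8), for large $c$ the closed set $F_c$ contains one set, and is contained in another, of the form
$$\{0\}^i\times[-\sigma,\sigma]^j\times(\text{a fixed cube in }\mathbb R^{D-i-j}),\qquad\sigma\asymp c^{-1/(2l-2)}.$$

For $i=1$ and $j\ge2$, the inner set lies in $G_c$, and both $F_c$ and $G_c$ have shadow $\asymp\sigma^{j-1}$. Case 2 gives
$$r=\frac{2l-2}{j-1}.$$
For $i=2$, $G_c$ is empty and $\operatorname{sh}(F_c)\asymp\sigma^j$. Case 3 gives
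$$s=\frac{2l-2}{j}$$
whenever this exceeds $1$. To obtain the exponent $q_1/q_2$ with positive integers $q_1,q_2$, take $l=2q_1+1$, and take $j=4q_2+1$ or $j=4q_2$ respectively. ∎

### Proofs of Theorems 3 and 4

If $J\not\supseteq J_*$, then B1 and the uniform strong law show that $L_n(\hat\theta_J)$ converges a.s. to a number smaller than $e(\theta_g)$. Since $c_n=o(n)$, both estimators contain $J_*$ for all large $n$, a.s. For such $n$, each estimator equals $J_*$ if its statistic satisfies $\Lambda_n<c_n$, and overfits if $\Lambda_n>c_n$. Theorem 3 now follows from Theorem 1.

For Theorem 4, apply Theorem 2 with a rational $a\in(0,1/2)$ exceeding $1/2-\epsilon$. The two estimators have the same statistic. It is bounded in probability, which gives weak consistency when $c_n\to\infty$. Theorem 3(ii) gives the remaining assertion. ∎
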